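\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\uv}{\underline{v}}

\begin{document}
\title{A Combinatorial Criterion for the Fluid Limit of Stochastic Petri Nets with Priorities and Application to Emergency Departments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fluid Limits of Stochastic Petri Nets with Priorities}
\institute{}
\maketitle

\begin{abstract}
Congestion diagrams of Petri nets with priorities are computed from a deterministic fluid dynamics, whereas the organizations they describe have indivisible agents and random durations. We determine which priority rules justify this approximation, for nets with unit consumption, independent firings and finite mean delays. Call a priority pattern \emph{nested} if, for every transition, the sets of lower-priority competitors at its upstream places form a chain. We prove that the scaling limits of all stochastic nets with a given pattern solve the piecewise linear dynamics if and only if the pattern is nested. In that case, the equilibria of the large net are exactly the stationary regimes computed from mean durations, and a functional law of large numbers holds for phase-type durations and Poisson arrivals. If moreover durations have positive, suitably bounded densities, every task uses a conserved resource, and resources can be allotted pathway by pathway, the diagram gives the long-run throughput as size and time tend to infinity in any manner. Under the same density assumption, dispatching on a suitable clock removes the need for nestedness. The emergency department model of Allamigeon, Capetillo and Gaubert is nested. The long-run theorem applies to its three-resource version when exit consultations do not draw on senior doctors.

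\keywords{Performance evaluation \and Petri nets with priorities \and Fluid limits \and Totally balanced matrices \and Emergency departments.}
\end{abstract}

\section{Introduction}

\subsubsection{Context: Congestion Diagrams and Random Systems.}
In the max-plus approach to timed Petri nets, one counts the firings of each transition, lets the counters take real values, and replaces durations and routing decisions by their means. This yields a piecewise linear dynamics~\cite{CGQ}, which becomes nonmonotone when conflicts are settled by priorities~\cite{FGQ,ABG15,ABG21}. Its stationary solutions, whose existence is studied in~\cite{HSCC}, form a \emph{congestion phase diagram} giving the throughput as a function of the resources. Allamigeon, Capetillo and Gaubert~\cite{ACG} gave a general algorithm to compute this diagram. They applied it to an emergency department (ED) in which priority rules overlap: senior doctors rank their tasks, and patients are directed first to junior doctors.

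Using such a diagram for staffing presupposes that it describes the random, integer-valued system, at least when that system is large. As recalled in~\cite{ACG}, scaling limits support this for monotone nets~\cite{Boyet} and for specific queueing models~\cite{BR}. With priorities there is a real obstacle. The rule is encoded by the difference between a counter at time $t$ and at time $t^-$, and this difference vanishes in the limit. We shall see that a net with four transitions can miss its diagram by a factor of two, at every size.

\subsubsection{Contributions.}
We characterize the priority rules for which the fluid dynamics is the right limit. We consider nets in which a firing takes one token from each upstream place and draws its routing and delays independently of other firings, with finite mean delays. The priority pattern is \emph{nested} if, for each transition, the sets of lower-priority competitors at its upstream places are totally ordered by inclusion.

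Our main result (Theorem~\ref{th:main}) is that nestedness is equivalent to each of two properties, required of all nets with the given pattern. The first is that all scaling limits solve the piecewise linear dynamics. The second is that the equilibria of the large stochastic net are exactly the stationary regimes. We also prove that the fluid dynamics is well posed for every pattern when the data are analytic (Theorem~\ref{th:unique}). For nested nets, this gives a law of large numbers that covers phase-type durations.

These results concern bounded time intervals. Theorem~\ref{th:longrun} shows that the diagram of a nested net also gives the long-run throughput, as size and time grow in any manner. It requires positive, suitably bounded densities, a conserved resource for each task, and a structural certificate that we call a filling. It allows simultaneous use of resources, holding a resource while waiting, and overload. Finally, under the same density assumption, these conclusions extend to \emph{every} pattern if tasks are started only at the ticks of a suitable clock (Theorem~\ref{th:clock}).

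Section~\ref{sec:model} defines the model and Section~\ref{sec:criterion} states the criterion. Sections~\ref{sec:limit} and~\ref{sec:longrun} treat nested nets, and Section~\ref{sec:crossing} the other ones. Section~\ref{sec:ED} contains the applications. Proofs are collected in the appendix.

\subsubsection{Related Works.}
Our fluid equation extends the continuous dynamics of Allamigeon, B{\oe}uf and Gaubert~\cite{ABG17}, who allow one priority place per transition and prove uniqueness while the policy stays fixed. B{\oe}uf and Robert~\cite{BR} derived such a dynamics from a two-level call center with exponential durations.

The closest result is due to Stolyar and Yudovina~\cite{SY}. They study underloaded systems with exponential durations in which customer classes and server pools form a tree, and priorities follow the elimination of leaves. They identify the fluid model and prove concentration of the steady state, with finer error bounds than ours. They use the fact that each activity ranks last for its class or for its pool, which is nestedness in their setting. We treat general Petri nets and general laws, and we prove a converse. For a single pool with general laws, see~\cite{KR}, and~\cite{AKKR} for priorities with abandonment and a class-independent service law.

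Fluid limits are known to involve, in general, an average over a fast process, as in loss networks~\cite{HK} and matching queues~\cite{MP}. Gurvich and Van Mieghem~\cite{GVM} showed that priorities can destroy capacity when resources collaborate, and singled out hierarchical architectures. Nested orders are classical in the theory of totally balanced matrices~\cite{BK,HKS}. Our proofs also borrow the use of analyticity for uniqueness~\cite{Ballard}, lexicographic mode selection~\cite{HSW}, the compactness argument of renewal theory~\cite[Ch.~XI]{Feller}, and discrete review~\cite{Maglaras}.

\section{Stochastic Petri Net Model}\label{sec:model}

Transitions are numbered $1,\dots,n$ by decreasing priority. Transition $i$ has a nonempty set $\up_i$ of upstream places, and every place is upstream of some transition. We set $A_{pi}=1$ if $p\in\up_i$, and $A_{pi}=0$ otherwise. The \emph{priority pattern} is the submatrix of $A$ formed by the places having at least two consumers.

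A firing of $j$ removes one token from each place of $\up_j$ and draws an \emph{output}, which is a random list of at most $B$ pairs (place, delay). Each pair is a token, which stays \emph{in transit} during its delay and then becomes available in its place. The law of an output depends only on $j$. Outputs are independent of each other and of the external input. Within one output any dependence is allowed, which covers proportion routing, forks, and the joint release of resources.

Let $F_{pj}(t)$ be the mean number of tokens that a firing of $j$ sends to $p$ with delay at most $t$. We set
\[
C\coloneqq F(\infty)\,,\qquad \bar C\coloneqq\int_0^\infty (C-F(t))\,dt\,,
\]
and assume that $\bar C$ is finite. We say that $j$ \emph{feeds} $p$ if $C_{pj}>0$. Zero delays must respect the numbering: if $F_{pj}(0)>0$ and $p\in\up_i$, then $j<i$. At time $0$, and whenever tokens become available, the net performs a \emph{sweep}: transitions $1,\dots,n$ are fired in turn, each as often as possible.

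We denote by $Z_i(t)$ the number of firings of $i$ in $[0,t]$, and by $X_p(t)$ the number of tokens made available in $p$ during $[0,t]$. The marking is $M=X-AZ$, and $H_p(t)$ is the number of tokens in transit to $p$. For any function $Y$, we write $Y(s,t]\coloneqq Y(t)-Y(s)$.

All these processes depend on a size parameter $N$ through the \emph{input} $\Lambda_p(t)$, which counts the tokens of $X_p(t)$ not produced by firings at nonnegative times. The input has \emph{profile} $e$, a nonnegative nondecreasing Lipschitz function, if $\Lambda(0)=\lfloor Ne(0)\rfloor$ and, for some constant $K$,
\begin{equation}\label{eq:input}
\E\big(\Lambda_p(s,t]-Ne_p(s,t]\big)^2\leq K\big(1+N(t-s)\big)\,,\qquad 0\leq s<t\,.
\end{equation}
For instance, an initial marking $\lfloor Nr\rfloor$ with Poisson arrivals of rates $N\lambda$ has profile $r+\lambda t$. The profile is \emph{admissible} if each $\up_i$ contains a place with $e_p(0)=0$, so that nothing fires at time $0$.

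\begin{example}\label{ex:paperwork}
Patients arrive according to a Poisson process of rate $\lambda$. Each is seen by one of $N_J$ juniors if possible, and otherwise by one of $N_S$ seniors. A doctor who finds no patient starts a piece of paperwork. All durations are exponential with mean $1$. The congestion diagram predicts that juniors see patients at rate $\min(\lambda,N_J)$.

In the stochastic net, doctors are always busy, so they finish tasks according to Poisson processes of rates $N_J$ and $N_S$. The waiting room is an M/M/1 queue, and each patient goes to the first doctor who becomes free. Hence juniors see patients at rate
\[
\min(\lambda,N_J+N_S)\,\frac{N_J}{N_J+N_S}\,.
\]
This function is not piecewise linear. For $\lambda=N_J=N_S$, it is half the prediction, whatever the size.
\end{example}

\section{Statement of the Criterion}\label{sec:criterion}

\subsection{Fluid Trajectories}
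For $p\in\up_i$, let $L_{ip}\coloneqq\{j>i : p\in\up_j\}$ be the set of lower-priority competitors of $i$ at $p$. When the turn of $i$ ends in a sweep, one of its upstream places is empty, and it remains so until the next sweep. Therefore, for all $i$ and $t\geq0$,
\begin{equation}\label{eq:D}
\min_{p\in\up_i}\Big(M_p(t)+\sum_{j\in L_{ip}}\big(Z_j(t)-Z_j(t^-)\big)\Big)=0\,.\tag{$D$}
\end{equation}
This is the counter equation of~\cite{ABG21,ACG}, with $Z_i(t)$ moved inside the minimum.

Write $(F*a)(t)\coloneqq\int_{[0,\infty)}dF(u)\,a(t-u)$, where functions defined on $[0,\infty)$ are extended by zero. A \emph{fluid trajectory} with profile $e$ is a nondecreasing, locally Lipschitz function $z$ with $z(0)=0$, such that $m\coloneqq e+F*z-Az$ is nonnegative and, for all $i$ and almost all $t$,
\begin{equation}\label{eq:F}
\min_{p\in\up_i}\Big(m_p(t)+\sum_{j\in L_{ip}}\dot z_j(t)\Big)=0\,.\tag{$\dot D$}
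\end{equation}
A place achieving this minimum is a \emph{bottleneck} of $i$: it is empty, and no flow passes through it to a transition of lower priority.

\subsection{Stationary Regimes and Sustained States}
Fix arrival rates $\lambda\geq0$. A \emph{state} is a pair $(\rho,\mu)\geq0$ of a throughput vector and a marking, such that $\mu$ vanishes somewhere on each $\up_i$. It is a \emph{stationary regime} if $g\coloneqq\lambda+(C-A)\rho$ is nonnegative and every $i$ has a place $\sigma(i)\in\up_i$ with
\[
\mu_{\sigma(i)}=g_{\sigma(i)}=0\,,\qquad \rho_j=0\quad\text{for all } j\in L_{i\sigma(i)}\,.
\]
These are the regimes that make up the congestion diagram, and $\sigma$ is a policy in the sense of~\cite{ACG}. Indeed, consider the deterministic net with mean delays and initial marking $r$. Affine counters $u+\rho t$ with $\rho\geq0$ produce the marking $r+(C-A)u-\bar C\rho+gt$. Reading $t^-$ as $t$ minus a small delay, as in~\cite{HSCC}, equation~\eqref{eq:D} holds for large $t$ exactly when $\rho$ and this marking, taken at a large time, satisfy the conditions above.

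To start the stochastic net in a state $(\rho,\mu)$, we take the marking $\lfloor N\mu\rfloor$ and Poisson arrivals of rates $N\lambda$. We add the tokens that would be in transit if each $j$ had fired before time $0$ according to a Poisson process of rate $N\rho_j$. This input has the admissible profile
\begin{equation}\label{eq:profile}
e(t)=\mu+\lambda t+\int_0^t(C-F(u))\rho\,du\,.
\end{equation}
The state is \emph{sustained} if $Z(t)/N\to\rho t$ in probability for every $t$. Sustained states are thus the equilibria of the large stochastic net.

\begin{definition}
A pattern is \emph{nested} if, for all $i$ and all $p,p'\in\up_i$, one of the sets $L_{ip}$ and $L_{ip'}$ contains the other.
\end{definition}

Places with a single consumer play no role in this condition. Example~\ref{ex:paperwork} violates it, since a junior consultation competes with seniors for the patient and with paperwork for the doctor.

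\begin{theorem}\label{th:main}
For a priority pattern, the following are equivalent.
\begin{enumerate}[(i)]
\item The pattern is nested.
\item For every net with this pattern and every input with an admissible profile, every limit in distribution of $Z/N$ is almost surely a fluid trajectory.
\item For every net with this pattern and all arrival rates, the sustained states are exactly the stationary regimes.
\end{enumerate}
\end{theorem}

\begin{remark}
A $0/1$ matrix is \emph{totally balanced} if no submatrix is the incidence matrix of a cycle of length at least $3$. The columns of $A$ admit a nested order if and only if $A$ is totally balanced. Indeed, the first column of a cycle violates nestedness. Conversely, a totally balanced matrix has a column such that the supports of the rows meeting it form a chain~\cite{BK}. Ranking this column first and iterating gives a nested order in polynomial time.
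\end{remark}

\section{Passing to the Limit in Nested Nets}\label{sec:limit}

The place achieving the minimum in~\eqref{eq:D} may change an order of $N$ times per unit of time. Each place may then leak tokens to its competitors while another one blocks $i$. Nestedness prevents this.

\begin{lemma}\label{lem:split}
In a nested net, let $i\in[n]$ and $0\leq s<t$. Then $(s,t]$ is a union of at most $|\up_i|$ intervals $(a,b]$, for each of which there is $p\in\up_i$ such that $M_p(b)=0$ and no transition of $L_{ip}$ fires during $(a,b]$.
\end{lemma}

The number of intervals depends neither on $N$ nor on the laws, so this property survives uniform limits.

\begin{theorem}\label{th:limit}
For an input with an admissible profile, the sequence $Z/N$ is tight, with continuous limit points. If the pattern is nested, every limit point is almost surely a fluid trajectory.
\end{theorem}

Equation~\eqref{eq:F} is discontinuous in the marking, so uniqueness needs a proof. The next result holds for every pattern.

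\begin{theorem}\label{th:unique}
There is exactly one fluid trajectory in each of the following cases.
\begin{enumerate}[(a)]
\item The profile is given by~\eqref{eq:profile} for a stationary regime. The trajectory is then $z(t)=\rho t$.
\item The profile $e$ is admissible, and $e$ and $F$ are real analytic on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lln}
In a nested net, a state is sustained if and only if it is a stationary regime. In case~(b), $Z/N$ converges in probability, uniformly on bounded intervals, to the fluid trajectory.
\end{corollary}

Case~(b) covers Poisson arrivals and phase-type delays, including zero delays.

\section{Long-Run Throughput}\label{sec:longrun}

An equilibrium of a priority network need not attract the other trajectories~\cite{RS}, so a long-run statement calls for further hypotheses. In this section the input consists of an arbitrary initial marking $\lfloor Nr\rfloor$ and Poisson arrivals of rates $N\lambda$.

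A \emph{conservation law} is a weighting $y\geq0$ of the places such that $y^\top\lambda=0$ and every firing almost surely produces the weight that it consumes. Then $y^\top(C-A)=0$, and $y^\top(M+H)$ is constant. A stationary regime \emph{has resources $r$} if $y^\top(\mu+\bar C\rho)=y^\top r$ for all conservation laws. This holds for every regime that the congestion diagram attaches to $r$.

\begin{assumption}\label{as:density}
We have $F_{pj}(t)=F_{pj}(0)+\int_0^tf_{pj}$, where each $f_{pj}$ is either identically zero or positive on $(0,\infty)$. Moreover, $f_{pj}\leq\bar f$ for a bounded, nonincreasing, integrable function $\bar f$.
\end{assumption}

\begin{assumption}\label{as:resource}
Every transition has an upstream place in the support of a conservation law.
\end{assumption}

Assumption~\ref{as:density} allows phase-type and lognormal durations. It excludes constant positive delays, for which the deterministic dynamics can oscillate with a different throughput~\cite{ABG17}.

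Flow balance and Little's law confine the throughput to the convex set
\[
\Ccal\coloneqq\big\{v\geq0 : \lambda+(C-A)v\geq0\,,\ \ y^\top\bar Cv\leq y^\top r\text{ for all conservation laws }y\big\}\,.
\]
Let $v\in\Ccal$. A transition $j$ is \emph{saturated} at $v$ if $v'_j=v_j$ for every $v'\in\Ccal$ with $v'\geq v$. A place is \emph{exhausted} at $v$ if it lies in the support of a conservation law with $y^\top\bar Cv=y^\top r$.

Given a set $I$ of transitions, consider the places that are both fed and consumed by transitions of $I$. A nonempty set $S$ of such places is a \emph{siphon} of $I$ if every transition of $I$ that feeds $S$ also consumes from $S$.

\begin{definition}
A \emph{filling} is a sequence $0=\rho^0\leq\dots\leq\rho^\ell$ in $\Ccal$ such that all transitions are saturated at $\rho^\ell$ and, for each $k\geq1$, the increment $w=\rho^k-\rho^{k-1}$ and its support $I$ satisfy:
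\begin{description}
\item[(F1)] if $i\in I$, $j<i$ and $\up_i\cap\up_j\neq\varnothing$, then $j$ is saturated at $\rho^{k-1}$;
\item[(F2)] for every siphon $S$ of $I$, there is a conservation law $y$ with $y^\top\bar Cw>0$ whose support consists of places of $S$ and places exhausted at $\rho^{k-1}$.
\end{description}
\end{definition}

Each increment should be thought of as a patient pathway. Condition~(F1) says that it is opened only after its higher-priority competitors have received all they can use. Condition~(F2) says that it can stall only for lack of a resource. For given conservation laws, both conditions involve the durations only through their means.

\begin{theorem}\label{th:longrun}
Suppose that a nested net satisfies Assumptions~\ref{as:density} and~\ref{as:resource}, and has a filling $\rho^0,\dots,\rho^\ell$. Then stationary regimes with resources $r$ exist, they all have throughput $\rho^\ell$, and
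\[
\lim_{N\to\infty,\ t\to\infty}\ \E\,\Big\|\frac{Z(t)}{Nt}-\rho^\ell\Big\|=0\,,
\]
with no relation required between $N$ and $t$.
\end{theorem}

The proof rests on a minimum principle. The rate of a transition is at least the inflow of its bottleneck, minus what higher priorities take, and this inflow is an average of earlier rates. Once the higher priorities run at constant rates, the smallest rate along a pathway must therefore rise until a resource runs out.

\begin{example}\label{ex:service}
Suppose that each place is either a \emph{stream}, fed only by arrivals, or a \emph{pool}, which receives only the tokens borrowed from it. Suppose that each transition uses a pool and returns the pool tokens it takes. Then $\Ccal=\{v\geq0: Qv\leq c\}$, where $(Q_{pj},c_p)$ equals $(A_{pj},\lambda_p)$ for a stream and $(\bar C_{pj},r_p)$ for a pool. Raising $v_1,\dots,v_n$ in turn as far as possible is a filling, since a siphon of $\{i\}$ is a set of pools used by $i$. For a nested pattern, under Assumption~\ref{as:density}, the long-run throughput is thus given by
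\[
\rho_i=\min_{p\in\up_i}\Big(c_p-\sum_{j<i}Q_{pj}\rho_j\Big)\Big/Q_{pi}\,.
\]
This extends the throughput formula of~\cite{SY} to tasks using several pools, to nonexponential laws, and to any load.
\end{example}

\section{Patterns That Are Not Nested}\label{sec:crossing}

One violation of nestedness suffices to defeat both the finite-horizon and the long-run conclusions.

\begin{proposition}\label{prop:converse}
Every pattern that is not nested is the pattern of a net with exponential delays, satisfying Assumptions~\ref{as:density} and~\ref{as:resource}, with the following property. For some $r$, there is a filling ending at a vector $\rho$ with $\rho_i=1$ for some $i$, and yet $i$ almost surely never fires after time $0$. Moreover, a stationary regime $(\rho,\mu)$ is not sustained.
\end{proposition}

The remedy is to let tokens accumulate briefly. In the \emph{clocked} net, sweeps take place only at the multiples of a period $\varepsilon_N$.

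\begin{theorem}\label{th:clock}
Suppose that Assumption~\ref{as:density} holds, that $\varepsilon_N\to0$, and that $N\varepsilon_N\to\infty$. Then Theorem~\ref{th:limit}, Corollary~\ref{cor:lln} and Theorem~\ref{th:longrun} hold for the clocked net without the hypothesis that the pattern is nested.
\end{theorem}

\section{Application to Emergency Department Models}\label{sec:ED}

\subsubsection{Equilibria.}
In the ED of~\cite{ACG}, a patient enters a cubicle (transition C). The patient then has either a junior consultation (JC) followed by a validation with a senior (JS), or a senior consultation (SC). Seniors also give exit consultations (EC). We order these transitions as C, EC, JC, JS, SC. Two places are shared. The patients waiting in a cubicle are consumed by JC and SC, and the seniors by EC, JS and SC.

Only SC uses both places, and it has no competitor of lower priority. The pattern is therefore nested. The full model only adds places with one consumer, so it is nested too. Hence \emph{the regimes of the congestion diagram of this ED are exactly the equilibria of the large stochastic ED, for all duration laws with finite means.} By contrast, giving the juniors a background task destroys nestedness.

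The call center EMS-B of~\cite{ABG21} is also nested. The competitors of the transition $z_5$ at its three upstream places form the chain $\varnothing\subset\{z_5'\}\subset\{z_5',z_3\}$, and every other transition has at most one nonempty set $L_{ip}$.

\subsubsection{The long run.}
As in Table~1 of~\cite{ACG}, let only cubicles, juniors and seniors be limited, with amounts $r_{\rm C},r_{\rm J},r_{\rm S}$ per unit of size. Suppose in addition that exit consultations do not use the senior pool. Write $\tau_{\rm J}\coloneqq\tau_{\rm JC}+\tau_{\rm JS}$ for the mean working time of a junior per patient, and $\tau'\coloneqq\pi_{\rm care}\tau_{\rm care}$ for the mean time for which a cubicle is kept for nursing care.

\begin{corollary}\label{cor:ED}
For this ED, under Assumption~\ref{as:density}, the long-run throughput in the sense of Theorem~\ref{th:longrun} is $\rho_{\rm JC}=\rho_{\rm JS}=a$, $\rho_{\rm SC}=c$ and $\rho_{\rm C}=a+c$, where
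\begin{align*}
a&=\min\Big(\lambda,\ \frac{r_{\rm J}}{\tau_{\rm J}},\ \frac{r_{\rm S}}{\tau_{\rm JS}},\ \frac{r_{\rm C}}{\tau_{\rm J}+\tau'}\Big)\,,\\
c&=\min\Big(\lambda-a,\ \frac{r_{\rm S}-\tau_{\rm JS}a}{\tau_{\rm SC}},\ \frac{r_{\rm C}-(\tau_{\rm J}+\tau')a}{\tau_{\rm SC}+\tau'}\Big)\,.
\end{align*}
\end{corollary}

These are the formulas of the seven phases of~\cite[Table~1]{ACG} with $\tau_{\rm EC}=0$. They hold for all resources, including on phase boundaries.

\section{Concluding Remarks}

Nestedness is a test on the priority rules alone, and it can be run before any diagram is computed. It characterizes patterns, so an individual net may agree with its diagram without being nested.

Several questions remain. When seniors give top priority to exit consultations, the ED has no filling, because a task of high priority is fed by its own competitors. We have identified its equilibria and, for phase-type laws, its transient limit, but not its long-run throughput. We have not obtained rates of convergence, nor uniqueness of nonstationary trajectories for nonanalytic data. Finally, we have not treated transitions that consume several tokens from one place.

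\begin{thebibliography}{99}
\bibitem{ABG15} Allamigeon, X., B{\oe}uf, V., Gaubert, S.: Performance evaluation of an emergency call center: tropical polynomial systems applied to timed Petri nets. In: FORMATS (2015). arXiv:1508.06162
\bibitem{ABG17} Allamigeon, X., B{\oe}uf, V., Gaubert, S.: Stationary solutions of discrete and continuous Petri nets with priorities. Perform. Eval. 113 (2017). arXiv:1612.07661
\bibitem{ABG21} Allamigeon, X., Boyet, M., Gaubert, S.: Piecewise affine dynamical models of Petri nets -- application to emergency call centers. Fund. Inform. 183, 169--201 (2021)
\bibitem{HSCC} Allamigeon, X., Capetillo, P., Gaubert, S.: Stationary regimes of piecewise linear dynamical systems with priorities. arXiv:2411.12437
\bibitem{ACG} Allamigeon, X., Capetillo, P., Gaubert, S.: Computing the congestion phases of dynamical systems with priorities and application to emergency departments. arXiv:2505.02729
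\bibitem{AKKR} Atar, R., Kang, W., Kaspi, H., Ramanan, K.: Large-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging. arXiv:2107.05226
\bibitem{Ballard} Ballard, P.: The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch. Ration. Mech. Anal. 154 (2000)
\bibitem{BR} B{\oe}uf, V., Robert, P.: A stochastic analysis of a network with two levels of service. arXiv:1708.09590
\bibitem{Boyet} Boyet, M.: Ph.D. thesis, Institut polytechnique de Paris (2022), Chapter~2
\bibitem{BK} Brouwer, A.E., Kolen, A.W.J.: A super-balanced hypergraph has a nest point. Report, Mathematisch Centrum, Amsterdam (1980)
\bibitem{CGQ} Cohen, G., Gaubert, S., Quadrat, J.-P.: Asymptotic throughput of continuous timed Petri nets. In: IEEE Conference on Decision and Control (1995)
\bibitem{FGQ} Farhi, N., Goursat, M., Quadrat, J.-P.: Piecewise linear concave dynamical systems appearing in the microscopic traffic modeling. Linear Algebra Appl. 435 (2011)
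\bibitem{Feller} Feller, W.: An Introduction to Probability Theory and Its Applications, vol.~II, 2nd edn. Wiley (1971)
\bibitem{GVM} Gurvich, I., Van Mieghem, J.A.: Collaboration and multitasking in networks: prioritization and achievable capacity. Manag. Sci. 64 (2018)
\bibitem{HSW} Heemels, W.P.M.H., Schumacher, J.M., Weiland, S.: The rational complementarity problem. Linear Algebra Appl. 294 (1999)
\bibitem{HKS} Hoffman, A.J., Kolen, A.W.J., Sakarovitch, M.: Totally-balanced and greedy matrices. SIAM J. Algebraic Discrete Methods 6 (1985)
\bibitem{HK} Hunt, P.J., Kurtz, T.G.: Large loss networks. Stochastic Process. Appl. 53 (1994)
\bibitem{KR} Kaspi, H., Ramanan, K.: Law of large numbers limits for many server queues. arXiv:0708.0952
\bibitem{Maglaras} Maglaras, C.: Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality. Ann. Appl. Probab. 10 (2000)
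\bibitem{MP} Moyal, P., Perry, O.: On the instability of matching queues. arXiv:1511.04282
\bibitem{RS} Rybko, A.N., Stolyar, A.L.: Ergodicity of stochastic processes describing the operation of open queueing networks. Probl. Inf. Transm. 28 (1992)
\bibitem{SY} Stolyar, A.L., Yudovina, E.: Tightness of invariant distributions of a large-scale flexible service system under a priority discipline. arXiv:1201.2978
\end{thebibliography}

\appendix

\section{Preliminary Estimates}

We write $z^N,x^N,m^N$ for $Z/N,X/N,M/N$. Inequalities between vectors are entrywise. The letter $K$ denotes constants independent of $N$. The symbol $o(1)$ denotes a random term whose absolute value has a mean tending to $0$, uniformly over the times considered.

\begin{lemma}\label{lem:gronwall}
Let $G$ be an $n\times n$ matrix of distribution functions of finite measures on $[0,\infty)$, with $G(0)$ strictly lower triangular. Then $R\coloneqq\sum_{k\geq0}G^{*k}$ is finite. If $a,b\geq0$ are bounded and $a\leq b+G*a$ on $[0,T]$, then $a\leq R*b$ on $[0,T]$.
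\end{lemma}
\begin{proof}
The Laplace transform $\hat G(\beta)$ tends to the nilpotent matrix $G(0)$ as $\beta\to\infty$, so its spectral radius is less than $1$ for some $\beta$. Since $G^{*k}(T)\leq \exp(\beta T)\hat G(\beta)^k$, the series converges, and it suffices to iterate the inequality.\qed
\end{proof}

The lemma applies to $G=A^\top F$, by our convention on zero delays.

\paragraph{Noise.}
Number the firings chronologically. The time and type of the $k$th firing are determined by the input and the first $k-1$ outputs. Let $Y=\sum_k\xi_k$, where $\xi_k\in[0,B]$ counts certain tokens of the $k$th output, chosen according to their place and delay and to the time and type of the firing. The \emph{compensator} $\tilde Y$ is the sum of the conditional means of the $\xi_k$. When $\E Y$ is finite, orthogonality of martingale differences gives
\begin{equation}\label{eq:noise}
\E\tilde Y=\E Y\,,\qquad \E(Y-\tilde Y)^2\leq B\,\E Y\,.
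\end{equation}
If $Z^{[\nu]}$ counts only the first $\nu$ firings, then $\E Z^{[\nu]}\leq A^\top(\E\Lambda+F*\E Z^{[\nu]})$. Applying Lemma~\ref{lem:gronwall} and letting $\nu\to\infty$, we get $\E Z(T)=O(N)$ for each $T$. In particular, the net does not explode. By~\eqref{eq:noise},
\begin{equation}\label{eq:X}
X=\Lambda+F*Z+W\,,\qquad \E\,W_p(s,t]^2\leq B\,\E X_p(s,t]\,.
\end{equation}
All of this also holds for clocked nets.

\paragraph{Supply rates.}
Along a fluid path, $\dot m=b+(F(0)-A)\dot z$, where $b\coloneqq\dot e+(F-F(0))*\dot z$ is the inflow that is not instantaneous. For $p\in\up_i$, the flow left for $i$ by the higher priorities is $\phi_{ip}(b,\dot z)$, where
\[
\phi_{ip}(b,v)\coloneqq b_p+\sum_{j<i}\big(F_{pj}(0)-A_{pj}\big)v_j\,.
\]
As $F_{pj}(0)=0$ for $j\geq i$, we have
\begin{equation}\label{eq:supply}
\phi_{ip}(b,\dot z)=\dot m_p+\dot z_i+\sum_{j\in L_{ip}}\dot z_j\,.
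\end{equation}
Since $m\geq0$, we have $\dot m_p=0$ almost everywhere on $\{m_p=0\}$. On that set, $\phi_{ip}\geq\dot z_i$ almost everywhere, with equality exactly when $p$ is a bottleneck of $i$.

\section{Proofs of the Statements of Section~\ref{sec:limit}}

\begin{proof}[Lemma~\ref{lem:split}]
Let $p$ achieve the minimum in~\eqref{eq:D} at time $t$. Let $t'$ be the last time in $(s,t)$ at which a transition of $L_{ip}$ fires, or $t'=s$ if there is none. Then $(t',t]$ has the required property. If $t'>s$, let $p'$ achieve the minimum at time $t'$. At that time a member of $L_{ip}$ fires and no member of $L_{ip'}$ does. Thus $L_{ip}\not\subset L_{ip'}$, and nestedness gives $L_{ip'}\subsetneq L_{ip}$. We repeat the construction from $(t',p')$. The places obtained are distinct, so it stops within $|\up_i|$ steps.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:limit}]
At any time $s\geq0$, some upstream place of $i$ is empty. Hence
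\begin{equation}\label{eq:window}
Z(s,t]\leq A^\top X(s,t]\,,\qquad 0\leq s<t\,.
\end{equation}
Fix $T$ and $\eta>0$, and put $d(t)\coloneqq z^N(t-\eta,t]$. For $t\geq\eta$ we use~\eqref{eq:window}. For $t<\eta$ we use $Z_i(t)\leq X_p(t)$, where $p\in\up_i$ satisfies $e_p(0)=0$. With~\eqref{eq:input} and~\eqref{eq:X}, both cases give $d\leq K\eta+o(1)+A^\top F*d$ on $[0,T]$. By Lemma~\ref{lem:gronwall}, $d\leq K\eta+o(1)$, with $K$ independent of $\eta$. By~\eqref{eq:X}, the increments of $x^N$ on $[0,T]$ satisfy a similar bound.

These processes are nondecreasing, so the bounds on a grid of mesh $\eta$ control their modulus of continuity. Thus $(z^N,x^N)$ is tight, and its limit points are locally Lipschitz, with $z(0)=0$. By the Skorokhod representation theorem, we may assume almost sure, locally uniform convergence to $(z,x)$ along a subsequence. Then $x=e+F*z$ by~\eqref{eq:X}, and $m=x-Az\geq0$.

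Suppose that the pattern is nested. Fix $i$, a time $t>0$ at which $z$ is differentiable, and $\eta<t$. For each $N$, one of the intervals that Lemma~\ref{lem:split} provides for $(t-\eta,t]$ has length at least $\eta/|\up_i|$. Passing to a subsequence, we find $p\in\up_i$ and $[a,b]\subset[t-\eta,t]$, of at least that length, such that $m_p(b)=0$ and $z_j$ is constant on $[a,b]$ for all $j\in L_{ip}$. Let $\eta\to0$ along a sequence for which $p$ is fixed. Continuity gives $m_p(t)=0$, and differentiability gives $\dot z_j(t)=0$ for $j\in L_{ip}$. This is~\eqref{eq:F}.\qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $z,z'$ be fluid trajectories with the same profile that agree on $[0,t_0]$, and let $S\coloneqq\{p : m_p(t_0)=0\}$. Suppose that there are places $\sigma(i)\in\up_i\cap S$ such that, almost everywhere on a right neighborhood of $t_0$,
\[
\dot z_i=\phi_{i\sigma(i)}(b,\dot z)\leq\phi_{ip}(b,\dot z)\qquad\text{for all } i \text{ and } p\in\up_i\cap S\,.
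\]
Then $z=z'$ on a right neighborhood of $t_0$.
\end{lemma}
\begin{proof}
Primes refer to $z'$. Set $\gamma_i\coloneqq\sum_{p\in\up_i}|\phi'_{ip}-\phi_{ip}|$ and $a_i(t)\coloneqq\int_0^t|\dot z'_i-\dot z_i|$. Near $t_0$, the places outside $S$ are nonempty for $z'$. So, almost everywhere, $\dot z'_i=\phi'_{ip}$ for some $p\in\up_i\cap S$, whence $\dot z'_i-\dot z_i\geq-\gamma_i$. On the other hand, integrate~\eqref{eq:supply} for $z'$ at the place $\sigma(i)$, which is empty at $t_0$. This gives
\[
\int_{t_0}^t(\dot z'_i-\dot z_i)\leq\int_{t_0}^t\big(\phi'_{i\sigma(i)}-\phi_{i\sigma(i)}\big)\leq\int_{t_0}^t\gamma_i\,.
\]
Since $|u|=u+2\max(-u,0)$, the two bounds yield
\[
a_i(t)\leq3\int_0^t\gamma_i\leq K\sum_{j<i}a_j(t)+3\sum_{p\in\up_i}\big((F-F(0))*a\big)_p(t)\,.
\]
Lemma~\ref{lem:gronwall} shows that $a$ vanishes on this neighborhood.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:unique}]
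(a) For the profile~\eqref{eq:profile}, the function $z(t)=\rho t$ has marking $m(t)=\mu+gt$. It is therefore a fluid trajectory if and only if $(\rho,\mu)$ is a stationary regime. In that case~\eqref{eq:supply} gives $\phi_{ip}\geq\rho_i$ for all $p\in\up_i$, with equality at $\sigma(i)$. Lemma~\ref{lem:rigid} applies at every $t_0$, so no other trajectory can branch off from $z$.

(b) Let $z$ be a trajectory on $[0,t_0]$, possibly with $t_0=0$. We construct a continuation to which Lemma~\ref{lem:rigid} applies. The set $S$ of places empty at $t_0$ meets every $\up_i$, by continuity or admissibility. Define $v=\Gamma(b)$ recursively by $v_i=\min_{p\in\up_i\cap S}\phi_{ip}(b,v)$. The map $\Gamma$ is Lipschitz. If $b\geq0$, an induction on $i$ shows that $v_i\geq0$ and that $b_p+\sum_{j\leq i}(F_{pj}(0)-A_{pj})v_j\geq0$ for all $p\in S$. With $f=F'$, consider the equation
\begin{equation}\label{eq:volterra}
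v(s)=\Gamma\Big(\beta(s)+\int_0^sf(s-u)v(u)\,du\Big)\,,
\end{equation}
where $\beta(s)\coloneqq\dot e(t_0+s)+\int_0^{t_0}f(t_0+s-u)\dot z(u)\,du$. The function $\beta$ is analytic near $0$ and nonnegative for $s\geq0$. By contraction, \eqref{eq:volterra} has a unique continuous solution on a short interval, and this solution is nonnegative.

Now read~\eqref{eq:volterra} in formal power series in $s$, ordered by the sign of the first nonzero coefficient. Taking minima preserves congruence modulo $s^k$, and the integral raises the valuation by at least one. Hence there is a formal solution. Let $\sigma(i)$ achieve the $i$th minimum. Replacing each minimum by its term $\sigma(i)$ gives a linear Volterra equation. That equation has a unique formal solution, and it has a holomorphic solution on a small disk, again by contraction. So the formal solution converges.

A nonzero analytic function has, just to the right of $0$, the sign of its first nonzero coefficient. The sum of the series therefore solves~\eqref{eq:volterra} on a short interval, with every minimum achieved at $\sigma(i)$. Set $\dot z(t_0+s)\coloneqq v(s)$. The marking stays nonnegative, on $S$ by the property of $\Gamma$, and elsewhere by continuity. By~\eqref{eq:supply}, $\sigma(i)$ stays empty and is a bottleneck of $i$. This is the desired continuation.

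By Lemma~\ref{lem:rigid}, any two trajectories that agree up to $t_0$ agree with this continuation slightly beyond $t_0$, which proves uniqueness. Finally, every trajectory satisfies $\dot z\leq A^\top(\dot e+F*\dot z)$. Lemma~\ref{lem:gronwall}, applied to increments, bounds its Lipschitz constant on bounded intervals. A trajectory on $[0,t^*)$ thus extends to $t^*$ and beyond, which proves global existence.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:lln}]
In both cases of Theorem~\ref{th:unique}, Theorem~\ref{th:limit} shows that $Z/N$ has a single, deterministic limit point, so it converges in probability. In particular, stationary regimes are sustained. Conversely, if $(\rho,\mu)$ is sustained, then $\rho t$ is a fluid trajectory by Theorem~\ref{th:limit}. As seen in~(a) above, $(\rho,\mu)$ is then a stationary regime.\qed
\end{proof}

\section{Proof of Theorem~\ref{th:longrun}}

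We begin with a closure property that holds for every pattern.

\begin{lemma}\label{lem:closure}
On a bounded interval $\Ical$, let $z$ be nondecreasing and Lipschitz, and let $b$ be integrable. Let each $m_p$ be either identically $\infty$, or nonnegative and Lipschitz with $\dot m_p=(b+(F(0)-A)\dot z)_p$. Let $v^N\geq0$ and $b^N$ be integrable, with $\int_\Ical v^N\to\int_\Ical\dot z$ and $b^N\to b$ in $L^1(\Ical)$. Suppose that, for all $i$, almost all $t$, and all $N$ large enough depending on $t$,
\[
v_i^N(t)\geq\phi_{ip}\big(b^N(t),v^N(t)\big)\quad\text{for some }p\in\up_i\text{ with }m_p(t)=0\,.
\]
Then~\eqref{eq:F} holds almost everywhere on $\Ical$.
\end{lemma}
\begin{proof}
We prove by induction on $i$ that~\eqref{eq:F} holds for $i$ and that $v^N_i\to\dot z_i$ in $L^1$. Let $\psi(t)$ be the minimum of $\phi_{ip}(b,\dot z)$ over the places $p\in\up_i$ with $m_p(t)=0$. By~\eqref{eq:supply}, $\psi\geq\dot z_i$. By induction, $\phi_{ip}(b^N,v^N)\to\phi_{ip}(b,\dot z)$ in $L^1$. Hence $(\psi-v_i^N)^+$ tends to $0$ in measure, and also in $L^1$, since it is at most $\psi$. It follows that $\int\psi\leq\lim\int v_i^N=\int\dot z_i$. So $\psi=\dot z_i$ almost everywhere, which is~\eqref{eq:F}. Finally, $\int|v^N_i-\dot z_i|=\int(v^N_i-\dot z_i)+2\int(\psi-v^N_i)^+\to0$.\qed
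\end{proof}

Fix a large constant $\kappa$. An \emph{entire trajectory} is a pair $(z,m)$ defined on $\R$ with the following properties.
\begin{itemize}
\item The function $z$ is nondecreasing and $\kappa$-Lipschitz, and $z(0)=0$. We write $v=\dot z$.
\item Each $m_p$ is either identically $\infty$, or nonnegative and Lipschitz with $\dot m_p=(\lambda+F*v-Av)_p$. Condition~\eqref{eq:F} holds almost everywhere.
\item Let $h(t)\coloneqq\int_0^\infty(C-F(u))v(t-u)\,du$. Then $y^\top(m+h)\equiv y^\top r$ for every conservation law $y$, with the convention $0\cdot\infty=0$.
\end{itemize}
The set $\Ecal$ of entire trajectories is invariant under time shifts, after recentering $z$. It is also compact, for locally uniform convergence of $z$ and convergence of each $m_p(0)$ in $[0,\infty]$. Indeed, any sequence has a convergent subsequence, along which the rates converge weakly-$*$ in $L^\infty$. As $f$ and $C-F$ are integrable, the functions $b=\lambda+(F-F(0))*v$ and $h$ converge pointwise and boundedly. So the linear conditions pass to the limit. At a given time, a bottleneck of a late term of the sequence is empty in the limit, and Lemma~\ref{lem:closure} gives~\eqref{eq:F}.

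\begin{lemma}[minimum principle]\label{lem:minimum}
Let $\Ecal_k$ be the set of entire trajectories such that, almost everywhere, $v\geq\rho^{k-1}$, with equality on the transitions saturated at $\rho^{k-1}$. Every element of $\Ecal_k$ satisfies $v\geq\rho^k$ almost everywhere.
\end{lemma}
\begin{proof}
The set $\Ecal_k$ is compact and shift invariant. Let $w=\rho^k-\rho^{k-1}$, with support $I$. Transitions saturated at $\rho^{k-1}$ lie outside $I$. Let $\theta$ be the largest number in $[0,1]$ such that $v\geq\uv\coloneqq\rho^{k-1}+\theta w$ almost everywhere, throughout $\Ecal_k$. Suppose that $\theta<1$. By convexity $\uv\in\Ccal$, so $g\coloneqq\lambda+(C-A)\uv\geq0$.

Call a time \emph{good} if the derivatives exist and satisfy the equations of an entire trajectory. Almost all times are good, and $v\geq\uv$ at each of them. Let $p$ be a bottleneck of $i\in I$ at a good time $t$. By~(F1), the consumers $j<i$ of $p$ have $v_j(t)=\uv_j$. So~\eqref{eq:supply} gives
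\begin{equation}\label{eq:key}
v_i(t)-\uv_i=g_p+\sum_{j\in L_{ip}}\uv_j+\big(F*(v-\uv)\big)_p(t)\,,
\end{equation}
where all terms on the right are nonnegative. Moreover, $\rho^k\in\Ccal$ implies $g_p+(1-\theta)((C-A)w)_p\geq0$. Since $(Aw)_p\geq w_i>0$, we deduce that
\begin{equation}\label{eq:fed}
g_p=0\ \Longrightarrow\ p\text{ is fed by a transition of }I\,.
\end{equation}

We first show that the lower bound is attained. By maximality of $\theta$, there are $i\in I$ and a sequence in $\Ecal_k$, for which $0$ is a good time, with $v_i^\nu(0)\to\uv_i$. Choose the smallest $i$ for which such a sequence exists. We may assume that the sequence converges and that the bottleneck $p$ of $i$ at time $0$ is fixed. By~\eqref{eq:key}, $g_p=0$ and $(F*(v^\nu-\uv))_p(0)\to0$. By~\eqref{eq:fed}, some $j\in I$ feeds $p$. If $F_{pj}(0)>0$, then $j<i$ and $v^\nu_j(0)\to\uv_j$, contrary to the choice of $i$. Hence $f_{pj}$ is positive, and the limit trajectory satisfies
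\[
\int_0^\infty f_{pj}(u)\big(v_j(-u)-\uv_j\big)\,du=0\,.
\]
Thus $v_j=\uv_j$ on $(-\infty,0)$.

Fix a good time $t<0$ for this trajectory. The set $J\coloneqq\{i\in I : v_i(t)=\uv_i\}$ is nonempty. Let $S$ be the set of bottlenecks of its members at time $t$. For $p\in S$, \eqref{eq:key} gives $g_p=0$ and $(F*(v-\uv))_p(t)=0$. Consider any transition $j$ feeding $p$. If $f_{pj}$ is positive, then $v_j=\uv_j$ before $t$, and also at $t$, by differentiability. Otherwise $F_{pj}(0)=C_{pj}>0$, and again $v_j(t)=\uv_j$. So the transitions of $I$ that feed $S$ belong to $J$, and therefore consume from $S$. With~\eqref{eq:fed}, this shows that $S$ is a siphon of $I$. The same case distinction shows that
\begin{equation}\label{eq:mass}
m_p(t)+h_p(t)=(\bar C\uv)_p
\end{equation}
for all $p\in S$.

Equality~\eqref{eq:mass} also holds at the places exhausted at $\rho^{k-1}$. Indeed, $m+h\geq\bar C\uv\geq\bar C\rho^{k-1}$, and a conservation law that is tight at $\rho^{k-1}$ gives the same weight to both ends of this chain. For the conservation law $y$ provided by~(F2), we obtain
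\[
y^\top r=y^\top\bar C\uv=y^\top\bar C\rho^k-(1-\theta)\,y^\top\bar Cw<y^\top r\,,
\]
a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:mean}
If a random entire trajectory satisfies $\E z(t)=\bar vt$ for all $t$, with $\bar v\in\Ccal$, then almost surely $z(t)=\rho^\ell t$ for all $t$.
\end{lemma}
\begin{proof}
Suppose that almost surely $v\geq\rho^{k}$, which is true for $k=0$. Then $\bar v\geq\rho^{k}$, so $\bar v_j=\rho_j^{k}$ for every $j$ saturated at $\rho^{k}$. The nondecreasing function $z_j(t)-\rho^k_jt$ has increments of mean zero, so it vanishes. If $k=\ell$, this is the claim. Otherwise Lemma~\ref{lem:minimum} gives $v\geq\rho^{k+1}$, and we iterate.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:longrun}]
\emph{Step 1: bounds that are uniform in time.} We claim that, for all $j$ and $t$,
\begin{equation}\label{eq:unit}
Z_j(t-1,t]\leq KN+\zeta_t\,,\qquad\text{with }\E\zeta_t^2\leq KN\,.
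\end{equation}
By Assumption~\ref{as:resource}, $j$ feeds a place $p$ in the support of a conservation law, and so $M_p+H_p\leq KN$ at all times. Suppose that $f_{pj}$ is positive. The tokens sent by $j$ to $p$ during $(t-1,t]$ and still in transit at $t$ number at most $KN$. Their compensator is at least $(C_{pj}-F_{pj}(1))Z_j(t-1,t]$, with a positive coefficient, and~\eqref{eq:noise} gives the claim. Otherwise, all tokens sent by $j$ to $p$ arrive instantly, and the consumers of $p$ come after $j$. Those sent during $(t-1,t]$ number at most $M_p(t)+\sum_{i>j}Z_i(t-1,t]$ and have compensator $C_{pj}Z_j(t-1,t]$. The claim follows from~\eqref{eq:noise} by downward induction on $j$.

The derivative of $(F-F(0))*Z$ is $(f*dZ)(t)\coloneqq\int_{[0,t]}f(t-u)\,dZ(u)$. Its entries are at most $\sum_{k\geq0}\bar f(k)\|Z(t-k-1,t-k]\|_1$. By~\eqref{eq:X} and~\eqref{eq:unit},
\begin{equation}\label{eq:lip}
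x^N(s,t]\leq K(t-s)+F(0)z^N(s,t]+o(1)\,,\qquad 0\leq s<t\leq s+1\,.
\end{equation}
We combine this with~\eqref{eq:window}. As $A^\top F(0)$ is nilpotent, both $z^N(s,t]$ and $x^N(s,t]$ are at most $K(t-s)+o(1)$, uniformly in $s$.

\emph{Step 2: the net seen from a random time.} Let $N\to\infty$ and $t_N\to\infty$ along arbitrary sequences. Let $U$ be uniform on $[0,t_N]$ and independent of the net. Consider the increments $z^N(U+\cdot)-z^N(U)$ and $x^N(U+\cdot)-x^N(U)$, together with $m^N(U)$, whose entries we view in $[0,\infty]$. Since $U\to\infty$ in probability, Step~1 shows that this family is tight. Passing to a subsequence and a Skorokhod representation, we obtain a limit $(z,x,m)$ on $\R$. The Lipschitz constant of $z$ is at most a deterministic number, which we take as $\kappa$.

By~\eqref{eq:noise}, the increments of $X/N$ and the values of $H/N$ differ by $o(1)$ from their compensators, counting $\lambda$ for the arrivals. By~\eqref{eq:unit}, firings more than an integer time $k_0$ old contribute at most $K\sum_{k\geq k_0}\bar f(k)$ in mean to $f*dZ/N$. They contribute at most $K\sum_{k\geq k_0}\|C-F(k)\|$ to the compensator of $H/N$. Both tails tend to $0$ as $k_0\to\infty$. The contributions of the other firings converge, by locally uniform convergence of the counters. Hence $\dot x=\lambda+F*v$, and $H(U+t)/N\to h(t)$ in probability. So the conservation identities hold in the limit. Condition~\eqref{eq:F} follows from Lemma~\ref{lem:split}, exactly as in the proof of Theorem~\ref{th:limit}. Thus $(z,m)\in\Ecal$ almost surely.

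\emph{Step 3: identification.} We may assume that $\E Z(t_N)/(Nt_N)$ converges to some $\bar v$. By~\eqref{eq:unit}, for fixed $t$,
\[
\E\big(z^N(U+t)-z^N(U)\big)=t\,\frac{\E Z(t_N)}{Nt_N}+O(1/t_N)\,,
\]
and these increments are bounded in $L^2$. Hence $\E z(t)=\bar vt$. The inequality $0\leq\E M(t)\leq Nr+N\lambda t+(C-A)\E Z(t)$ gives $\lambda+(C-A)\bar v\geq0$. For a conservation law, $y^\top\bar C\bar v=\E\,y^\top h(0)\leq y^\top r$. So $\bar v\in\Ccal$, and Lemma~\ref{lem:mean} gives $z(t)=\rho^\ell t$.

It follows that $\E\|z^N(U,U+1]-\rho^\ell\|\to0$. The average of $Z(U,U+1]$ over $U$ differs from $Z(t_N)/t_N$ by at most $(Z(1)+Z(t_N,t_N+1])/t_N$. With~\eqref{eq:unit}, this gives $\E\|Z(t_N)/(Nt_N)-\rho^\ell\|\to0$. Since the initial sequences were arbitrary, the joint limit follows.

\emph{Step 4: stationary regimes.} In the limit above, each finite $m_p$ is affine and nonnegative on $\R$, hence constant. Let $\mu_p$ be this constant, and set $\mu_p=0$ if $m_p\equiv\infty$. Then $(\rho^\ell,\mu)$ is a stationary regime with resources $r$. Conversely, let $(\rho,\mu)$ be any such regime, so that $\rho\in\Ccal$. Set $z(t)=\rho t$, with $m_p=\mu_p$ if $g_p=0$ and $m_p=\infty$ otherwise. As $g$ vanishes on the support of every conservation law, this is an entire trajectory for $\kappa$ large enough. Lemma~\ref{lem:mean} gives $\rho=\rho^\ell$.\qed
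\end{proof}

\section{Proofs of the Remaining Statements}

\begin{proof}[Proposition~\ref{prop:converse}]
Choose $i$, places $p,p'\in\up_i$, and transitions $j\in L_{ip}\setminus L_{ip'}$ and $k\in L_{ip'}\setminus L_{ip}$. Keep the places of the pattern, and give a private upstream place to each transition other than $i,j,k$. There are no arrivals. A firing returns all its tokens to their places after a common exponential delay of mean $1$. The only exception is that, in a firing of $i$, the token of $p'$ has its own independent delay of the same law. Then $C=\bar C=A$, and both assumptions hold.

Let $r_p=1$ and $r_{p'}=2$. Let $r$ equal $4$ on the other places of the pattern and $0$ on the private places. Denote unit vectors by $\mathbf 1_i$, and set $\rho=\mathbf 1_i+\mathbf 1_k$ and $\mu=r-A\rho$. By Example~\ref{ex:service}, the sequence $0,\mathbf 1_i,\rho$ is a filling. Also, $(\rho,\mu)$ is a stationary regime, with $\sigma(i)=\sigma(j)=p$, $\sigma(k)=p'$, and the private places for the other transitions.

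Let $q$ be a place of the pattern other than $p$ and $p'$. Each token in transit to $q$ travels with its own token of $p$ or $p'$. There are $3N$ of the latter and $4N$ tokens of $q$, so $q$ is never empty. After a sweep, $j$ and $k$ are disabled, and therefore $p$ and $p'$ are both empty. So $i$ can fire at a positive time only if tokens reach $p$ and $p'$ at the same instant, which has probability zero.

If the net is started in the state $(\rho,\mu)$, these two token counts, divided by $N$, tend to $3$ and $4$ in probability. The same argument shows that $Z_i\equiv0$ with probability tending to $1$. Hence this state is not sustained.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:main}]
Property~(i) implies~(ii) and~(iii), by Theorem~\ref{th:limit} and Corollary~\ref{cor:lln}. If~(i) fails, Proposition~\ref{prop:converse} provides a stationary regime that is not sustained, so~(iii) fails. So does~(ii), since together with tightness and Theorem~\ref{th:unique}(a) it would imply that this regime is sustained.\qed
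\end{proof}

\begin{proof}[Theorem~\ref{th:clock}]
Now~\eqref{eq:D} and~\eqref{eq:window} hold at the ticks, and $Z$ is constant between ticks. The earlier proofs used the timing of sweeps only for tightness and for~\eqref{eq:F}, and used nestedness only for~\eqref{eq:F}. We establish these two points again.

For Theorem~\ref{th:longrun}, the proofs of~\eqref{eq:unit} and~\eqref{eq:lip} are unchanged. On a finite horizon, $Z(0)=0$, and $Z\leq A^\top X$ together with Lemma~\ref{lem:gronwall} gives $z^N(T)\leq K+o(1)$. Then~\eqref{eq:lip} holds on $[0,T]$, because $f$ is bounded. In both cases we combine~\eqref{eq:lip} with~\eqref{eq:window} at the ticks. Rounding times to ticks costs $K\varepsilon_N$, so tightness and the Lipschitz bounds follow as before.

To prove~\eqref{eq:F}, fix a bounded interval $\Ical$, shifted by $U$ in the long-run case. On each interval $\Delta=(l\varepsilon_N,(l+1)\varepsilon_N]$, define
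\[
v^N\coloneqq\frac{Z(\Delta)}{N\varepsilon_N}\,,\qquad b^N\coloneqq\frac{X(\Delta)-F(0)Z(\Delta)}{N\varepsilon_N}\,.
\]
Let $p$ achieve the minimum in~\eqref{eq:D} for $i$ at the end of $\Delta$. All tokens that reached $p$ during $\Delta$ were consumed by transitions $j\leq i$. Hence $v_i^N\geq\phi_{ip}(b^N,v^N)$ on $\Delta$. For a fixed time $t$ and $N$ large, this place satisfies $m_p(t)=0$, by locally uniform convergence. Also $\int_\Ical v^N\to\int_\Ical\dot z$. By Lemma~\ref{lem:closure}, it remains to show that $b^N\to b$ in $L^1(\Ical)$ in probability, and hence almost surely along a subsequence.

By~\eqref{eq:X}, $b^N$ is the average over $\Delta$ of $\dot e+f*dz^N$, plus an error. There are $O(1/\varepsilon_N)$ intervals, and $\E X(\Ical)=O(N)$. By~\eqref{eq:input}, \eqref{eq:X} and the Cauchy--Schwarz inequality, the mean $L^1$ norm of the error is at most
\[
\frac1N\sum_\Delta\E\big(\|W(\Delta)\|+\|\Lambda(\Delta)-Ne(\Delta)\|\big)=O\big((N\varepsilon_N)^{-1/2}\big)\,.
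\]
Next, $f*dz^N\to f*dz$ in $L^1(\Ical)$ in probability. Indeed, the remote past is negligible, as in Step~2 above. On a bounded window the measures $dz^N$ converge weakly to the atomless measure $dz$. This gives the claim for continuous kernels, and then for $f$ by approximation in $L^1$. Finally, the operators that average over the intervals $\Delta$ are contractions of $L^1$ and converge strongly to the identity. Hence $b^N\to b$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:ED}]
Besides the entrance queue, the places are the pools $p_{\rm C},p_{\rm J},p_{\rm S}$, the place $p_{\rm W}$ of patients waiting in a cubicle, and the place $p_{\rm V}$ of juniors awaiting validation. The conservation laws are generated by the indicators of
\[
\{p_{\rm S}\}\,,\qquad\{p_{\rm J},p_{\rm V}\}\,,\qquad\{p_{\rm C},p_{\rm W},p_{\rm V}\}\,.
\]
So Assumption~\ref{as:resource} holds. The set $\Ccal$ consists of the vectors with $v_{\rm JC}=v_{\rm JS}=\alpha\geq0$, $v_{\rm SC}=\gamma\geq0$ and $v_{\rm C}=\alpha+\gamma\leq\lambda$, such that
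\[
\tau_{\rm J}\alpha\leq r_{\rm J}\,,\qquad
\tau_{\rm JS}\alpha+\tau_{\rm SC}\gamma\leq r_{\rm S}\,,\qquad
(\tau_{\rm J}+\tau')\alpha+(\tau_{\rm SC}+\tau')\gamma\leq r_{\rm C}\,.
\]
We check that $(\alpha,\gamma)=(0,0),(a,0),(a,c)$ is a filling. A zero increment requires no verification.

The first increment has support $\{{\rm C},{\rm JC},{\rm JS}\}$. These transitions have no competitor of higher priority, which gives~(F1). By following feeders backwards, we see that a siphon contains the places of a circuit. The three circuits correspond to the three supports listed above, which gives~(F2). At $(a,0)$, both JC and JS are saturated, so the second increment, with support $\{{\rm C},{\rm SC}\}$, satisfies~(F1). Each of its siphons contains $\{p_{\rm S}\}$ or $\{p_{\rm C},p_{\rm W}\}$. If $c>0$, then $a=r_{\rm J}/\tau_{\rm J}$, so $p_{\rm V}$ is exhausted at $(a,0)$, and~(F2) holds again. All transitions are saturated at $(a,c)$, and Theorem~\ref{th:longrun} applies.\qed
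\end{proof}

\end{document}
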